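\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Methods}{\hyperref[meth]{Methods}}

\begin{document}

\title{When Is a Multi-Asset Passport Option a Lookback Option?\\
A Complete Answer for Two Black--Scholes Stocks\\
and a Sufficient Condition for Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\noindent\hrulefill

\begin{abstract}
A passport option pays the positive part of an account that its holder trades
within a position limit. On one stock, the holder should be short when the
account is positive and long when it is negative, and the price is that of a
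lookback option. On several stocks, the option has been priced numerically.
This article gives the optimal strategy in closed form in three cases. We work
in continuous time, in a Black--Scholes market with nonsingular covariance, and
with an account that earns the risk-free rate.
1) With a separate limit on each of two stocks, any volatilities and a
nonnegative correlation, the holder trades the whole basket against the sign of
the account.
2) The same holds for any number of stocks that are independent, or whose
correlations are all at least $1/\sqrt2$, or all equal and at least $1/2$.
3) With one limit shared by two stocks of equal volatility and any correlation,
the holder trades only the more expensive stock, again against the sign of the
account.
In each case the price is that of a lookback option on an explicit portfolio,
and the strategy attains it as the sign is read more and more often. For two
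stocks and these two kinds of limit, we prove that the list is complete. In
every other two-stock market there are a maturity and initial prices for which
no portfolio, even a path-dependent one, gives the lookback formula for all
account values.
\end{abstract}

\noindent\hrulefill

The passport option on one stock was solved soon after it was first traded
\citep{hyer97,andersen98,shreve00}. When the account earns the risk-free rate,
the optimal position depends only on the sign of the account. The absolute value
of the account is then a reflected process, and the option reduces to a lookback
option \citep{henderson00,delbaen02}. This reduction replaces a control problem
by a plain expectation.

Much less is known on several stocks. Multi-asset and exotic contracts were
formulated by \citet{ahn99} and \citet{penaud99}. For a separate limit on each
stock, \citet{kampen17} argue by comparison that an optimal position maximizes
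the volatility of the account, a criterion that cannot tell a position from its
opposite. For a limit shared between the stocks, \citet{teichmann23} note that no
optimal strategy is known in closed form even for two correlated stocks, and they
compute strategies by machine learning. They also state a one-period rule for
independent stocks in discrete time, which we discuss in Section~\ref{period}.
\citet{essis20} choose a passport option on three independent stocks as the
hardest test of their general pricing algorithms. They estimate its price from
below by lookahead search and from above by martingale duality, with no exact
price to compare with.

Our results give exact prices and strategies, including for correlated stocks,
and for two stocks they determine exactly when the lookback reduction holds. The
proofs study the probability that the gain of a portfolio reaches a given level.
What is needed is the response of this probability to the price of each stock.
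On one stock, scaling gives the answer. On several stocks, scaling gives only the
sum of the responses. We separate them in two ways. For two stocks, we use that
the probability increases with the maturity. This is an analytic form of
comparison by time change \citep{hajek85,hobson98}. For many stocks, we show that
monotonicity in the prices and convexity in the level sustain each other through
the boundary condition. The converse rests on a third observation: outside our
cases, a small account and a large account call for different portfolios.

\section{Multi-Asset Passport Options}\label{model}

All amounts are discounted at the risk-free rate. Let $W$ be a $d$-dimensional
Brownian motion under the risk-neutral measure, with its own filtration. The
stocks follow
\[
dS^i_t=S^i_t\,v_i\cdot dW_t,\qquad S^i_0=s_i>0,\qquad i=1,\dots,d,
\]
where $v_1,\dots,v_d\in\R^d$ are linearly independent. We write $\sigma_i=|v_i|$,
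$\Sigma_{ij}=v_i\cdot v_j=\rho_{ij}\sigma_i\sigma_j$ and
$\Omega_{ij}=\Sigma_{ij}s_is_j$. For two stocks, $\rho=\rho_{12}\in(-1,1)$.

A \emph{strategy} is a predictable process $q$ with values in a set $K$. We treat
\[
\text{\emph{separate limits}, } K=[-1,1]^d,
\qquad\text{and a \emph{shared limit}, } K=\Big\{q:\sum_i|q_i|\le1\Big\}.
\]
Limits other than one share are absorbed in the prices $s_i$. The account earns
the risk-free rate, so it is the martingale $A_t=x+\int_0^tq\cdot dS$. The price
of the passport option is
\begin{equation}\label{primal}
\Pi=\sup_qE(A_T)_+=\frac{x+V(T,x,s)}2,\qquad V(T,x,s)=\sup_qE|A_T|.
\end{equation}

\subsection{Lower Estimate}

Take any strategy $k$ and call it a \emph{fund}. Its gain is
$Y_t=\int_0^tk\cdot dS$, and its best gain so far is
$\bar Y_t=\max_{t'\le t}Y_{t'}$. To \emph{trade the fund against the account} on
a grid $0=t_0<\dots<t_n=T$ is to use
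\begin{equation}\label{rule}
q_t=-\sgn(A_{t_i})\,k_t,\qquad t_i<t\le t_{i+1},
\end{equation}
with $\sgn0=1$. As the mesh tends to zero,
\begin{equation}\label{lower}
V(T,x,s)\ \ge\ \liminf E|A_T|\ \ge\ E\max(|x|,\bar Y_T).
\end{equation}
We say that the fund \emph{solves} the option at $(T,s)$ if the two ends of
\eqref{lower} are equal for every $x$. The strategies \eqref{rule} are then
optimal in the limit, and the price is given by a lookback call on the fund,
\begin{equation}\label{price}
\Pi=x_++\tfrac12E\big(\bar Y_T-|x|\big)_+ .
\end{equation}
We use a grid because the continuous rule leads to Tanaka's equation, already on
one stock \citep{delbaen02}. A market has the \emph{lookback property} if, at
every $(T,s)$, some fund solves the option.

\subsection{Upper Estimate}

Write $\tau$ for the time to maturity and $\partial_i=\partial/\partial s_i$.
Under the constant position $-q$, the generator of $(A,S)$ is
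\[
\G_q=\frac12\sum_{i,j}\Omega_{ij}
\big(\partial_i\partial_j-2q_i\,\partial_j\partial_x+q_iq_j\,\partial_x^2\big).
\]
Let $L(\tau,x,s)\ge0$ be continuous on $[0,\infty)\times\R\times(0,\infty)^d$,
with $L(0,x,s)=|x|$. Then
\begin{equation}\label{upper}
\partial_\tau L\ge\G_qL\ \text{ for all }q\in K
\qquad\Longrightarrow\qquad V\le L,
\end{equation}
where the inequalities on the left are in the sense of distributions on $\tau>0$.

\subsection{Hitting Probability}

We apply \eqref{upper} to $L=E\max(|x|,\bar Y_\tau)$, after smoothing. Let
$B=s_1+\dots+s_d$. A fund is \emph{smooth} if $k_t=k(S_t)$, where $k\ge0$,
$k(s)\cdot s\ge B/2$, and $k$ is a function of the ratios $\log(s_j/s_d)$ with
bounded derivatives of all orders. Fix $\delta>0$ and a smooth nondecreasing
function $\chi$, equal to $0$ on $(-\infty,\delta/2]$ and to $1$ on
$[\delta,\infty)$. For $x\ge0$, let $T_x$ be the first time that $Y=x$, and set
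\[
u(\tau,x,s)=E\,\chi(\tau-T_x),\qquad f=-\partial_xu,\qquad a_j=s_j\partial_ju .
\]
Thus $u$ is a smoothed probability that the fund gains $x$ before maturity. It
increases in $\tau$, decreases in $x$, and is unchanged when $x$ and $s$ are
scaled together. Hence
\begin{equation}\label{free}
\partial_\tau u\ge0,\qquad f\ge0,\qquad a_1+\dots+a_d=xf .
\end{equation}
The smoothed lookback value is $U=|x|+\int_{|x|}^\infty u(\tau,x',s)\,dx'$. For
$\tau>\delta$ it is of class $C^{1,2}$, it lies between $L(\tau-\delta,x,s)$ and
$L(\tau,x,s)$, and for $x\ge0$
\begin{equation}\label{ham}
\partial_\tau U-\G_qU=H(k(s))-H(q),\qquad
H(q)=\tfrac12f\,q^\top\Omega q+\sum_iq_is_i(\Sigma a)_i .
\end{equation}
At $-x$, the left side has the value that it has at $x$ for the position $-q$.
As $K=-K$, the task is to show that $k(s)$ maximizes $H$ over $K$. See \Methods\
for the proofs of \eqref{lower}, \eqref{upper} and \eqref{ham}.

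\section{Separate Limits}\label{separate}

\subsection{Strategy}

The \emph{basket fund} holds one share of every stock. For many stocks we use the
following condition: there are $\mu_1,\dots,\mu_d\ge0$ such that
$\tilde\Sigma=\Sigma-\operatorname{diag}(\mu)$ has nonnegative entries and
\begin{equation}\label{cone}
2(\tilde\Sigma s)_i(\Sigma s)_j\ \ge\ \tilde\Sigma_{ij}\;s^\top\Sigma s
\qquad\text{for all }i,j\text{ and }s\in(0,\infty)^d .
\end{equation}
Whatever the volatilities, this condition holds in each of the following markets.
\begin{enumerate}
\item The stocks are independent.
\item All correlations between distinct stocks lie in $[\rho_0,2\rho_0^2]$ for
some $\rho_0\ge1/2$. This covers correlations that are all at least $1/\sqrt2$,
and a common correlation of at least $1/2$.
\item One factor explains at least half of the variance of each stock:
$\rho_{ij}=\ell_i\ell_j$ for $i\ne j$, with $1/\sqrt2\le\ell_i\le1$.
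\end{enumerate}

\begin{theorem}\label{thm_separate}
Let the limits be separate. Assume that $d=2$ and $\rho\ge0$, or that $d$ is
arbitrary and \eqref{cone} holds. Then the basket fund solves the option at every
$(T,s)$, and
\begin{equation}\label{separate_price}
\Pi=x_++\frac12E\Big(\max_{t\le T}\sum_iS^i_t-\sum_is_i-|x|\Big)_+ .
\end{equation}
\end{theorem}

\subsection{Optimality}

In both cases $\Sigma$ has nonnegative entries. The basket therefore maximizes
$H$ as soon as
\begin{equation}\label{mono}
a_j\ge0,\qquad j=1,\dots,d .
\end{equation}
In words, a larger holding of any one stock makes the basket more likely to gain
a given amount. For $d=1$ this is contained in \eqref{free}. For $d\ge2$ it does
not hold path by path, since stock $j$ may be down when the basket peaks.

For two stocks, we measure the account in units of the second stock. Raising
$s_1$ increases the variance rate of this ratio and decreases its drift per unit
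of variance. Both changes bring the ratio to zero sooner. For many stocks, one
change of clock cannot match all the coordinates, and we use convexity instead.
For independent stocks the argument is a loop. If $u$ is convex in $x$, the
equation for $a_j$ has a nonnegative source. If every $a_j$ is nonnegative, the
boundary condition makes $u$ convex in $x$. Condition \eqref{cone} lets this loop
close with correlation. See \Methods\ for the proofs.

\section{Shared Limit}\label{shared}

\subsection{Strategy}

For two stocks, the \emph{leader fund} holds one share of the stock with the
higher price. By Tanaka's formula, its gain is
\[
Y_t=\max(S^1_t,S^2_t)-\max(s_1,s_2)-\tfrac12\,l_t,
\]
where $l$ is the local time of $S^1-S^2$ at zero.

\begin{theorem}\label{thm_shared}
Let the limit be shared, with $d=2$, $\sigma_1=\sigma_2$ and any $\rho\in(-1,1)$.
Then the leader fund solves the option at every $(T,s)$, and
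\begin{equation}\label{shared_price}
\Pi=x_++\frac12E\Big(\max_{t\le T}\big[\max(S^1_t,S^2_t)-\tfrac12l_t\big]
-\max(s_1,s_2)-|x|\Big)_+ .
\end{equation}
\end{theorem}

The optimal position does not depend on the correlation, the maturity or the size
of the account. It involves one stock at a time, so it is also optimal for a
contract that allows only one stock to be held at a time.

\subsection{Optimality}

The leader gives the account the larger variance, so it wins on the first term of
$H$. It also wins on the second term, for either sign of $\rho$, provided that
\begin{equation}\label{order}
a_1\ge a_2\qquad\text{whenever }s_1\ge s_2 .
\end{equation}
In words, spreading the two prices apart, with their product fixed, makes the
fund more likely to gain a given amount. We prove \eqref{order} for smooth
approximations of the leader fund, by measuring the account in units of
$\sqrt{s_1s_2}$. See \Methods\ for the proofs.

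\section{All Two-Stock Markets}\label{converse}

For two stocks, the assumptions of Theorems \ref{thm_separate} and
\ref{thm_shared} cannot be weakened.

\begin{theorem}\label{thm_iff}
Let $d=2$. The market has the lookback property if and only if
\begin{equation}\label{iff}
\rho\ge0\quad\text{under separate limits},\qquad\qquad
\sigma_1=\sigma_2\quad\text{under a shared limit}.
\end{equation}
\end{theorem}

The negative part allows the fund to depend on time, on the whole path, and on
$(T,s)$. It only requires the same fund for all account values. The obstruction
can be described as follows. Near maturity, an empty account calls for the
position of largest variance. A large account changes sign mainly through an
extreme move of the more volatile stock, so it calls for the position most
exposed to that stock. When \eqref{iff} fails, the demands of small and large
accounts conflict at some prices. See \Methods\ for the proof.

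\section{A Three-Stock Option}\label{three}

The passport option of \citet{essis20} is written on three independent stocks
with initial price $36$ and volatilities $0.05$, $0.25$ and $0.5$. The account
starts at zero, and one stock is held at a time, up to $Q$ shares. Remove the
exotic rights and the barrier, and let the account earn the risk-free rate. If
all three stocks can be held together, Theorem~\ref{thm_separate} gives
\[
\Pi=\frac Q2\,E\Big[\max_{t\le T}\,(S^1_t+S^2_t+S^3_t)-108\Big].
\]
This price needs one Monte Carlo average and no optimization, and the same is
true for any number of independent stocks. It can serve as an exact benchmark for
general pricing algorithms. It is also an upper bound for every version with
fewer trading rights, such as one stock at a time or a limited number of
switches.

\section{A Two-Period Option}\label{period}

For independent stocks, a shared limit and discrete trading dates,
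\citet[Theorem 3]{teichmann23} state that it is optimal to trade the stock with
the highest value of an explicit index. By put--call symmetry, the index ranks
the stocks by $E(S^i_h-s_i-|x|)_+$, where $h$ is the length of the next period.
For equal volatilities it selects the leader, in agreement with
Theorem~\ref{thm_shared}. We do not use their statement, because the ranking can
be suboptimal when the volatilities differ.

Take two independent stocks, $x=1$, $s=(0.01,1)$ and $(\sigma_1,\sigma_2)=(10,1)$.
Let the trading dates be $0$ and $h$, and the maturity $h+1$. As $h\to0$,
\[
\log E(S^i_h-s_i-x)_+\sim-\frac{\log^2(1+x/s_i)}{2\sigma_i^2h}.
\]
Since $\log(101)/10<\log2$, the ranking selects stock 1 for small $h$.

Near the initial point, the last period adds at most about $0.02$ to $E|A|$ with
stock 1, about $0$ with stock 2 long, and about $0.38$ with stock 2 short. The
value at date $h$ is thus locally $\Psi(x,s_2)=x+2E(S^2_1-s_2-x)_+$. This function
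is smooth, with $\Psi_{xx}>0$ and $s_2\partial_2\Psi_x=-x\Psi_{xx}$. Compare with
no trade in the first period. By It\^o's formula, either position in stock 1 gains
$0.005\,\Psi_{xx}h+o(h)$, while a short position in stock 2 gains
$1.5\,\Psi_{xx}h+o(h)$. So stock 2 is strictly better for small $h$.

\section{Conclusion}

The reduction of a passport option to a lookback option extends to several
Black--Scholes stocks when the account earns the risk-free rate. For two stocks,
it holds exactly when the correlation is nonnegative under separate limits, and
exactly when the volatilities are equal under a shared limit. For any number of
stocks with separate limits, it holds under \eqref{cone}.

Three questions are not settled here. The first is whether the leader fund is
optimal for three or more exchangeable stocks. The second is which correlations
outside \eqref{cone} keep the basket optimal when $d\ge3$. The third is the shape
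of the optimal strategy when \eqref{iff} fails.

\section{Methods}\label{meth}

The proofs follow, each under the number of the equation that it establishes. The
letters $c$ and $C$ denote positive constants that may change from line to line.
We use two classical facts about a uniformly elliptic operator $\mathcal A$ with
bounded coefficients on the half-space $\{\xi>0\}$
(\citealp[Chapters I and IV]{lsu68}; \citealp[Chapters 8--10]{krylov96}).

\emph{Schauder theory.} Suppose that the coefficients have bounded derivatives of
all orders. Then $\partial_\tau u=\mathcal Au$, with zero initial value and
boundary value $\chi(\tau)$, has a solution that is bounded, with all its
derivatives, on bounded time intervals. Where $\xi\ge2$, each derivative is at
most a constant times the supremum of $|u|$ on the unit backward cylinder, with
$u=0$ for $\tau<0$.

\emph{Maximum principle.} On the half-space or on a quadrant, let $w$ be bounded
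on bounded time intervals, smooth, and continuous up to the boundary. If
$\partial_\tau w\ge\mathcal Aw$, and $w\ge0$ initially and on the boundary, then
$w\ge0$. The operator may have a bounded term of order zero.

\subsection{Lower Estimate (\ref{lower})}

Under \eqref{rule}, $|A_{t_{i+1}}|=\big||A_{t_i}|-(Y_{t_{i+1}}-Y_{t_i})\big|$.
Hence
\[
|A_{t_{i+1}}|+Y_{t_{i+1}}\ge\max\big(|A_{t_i}|+Y_{t_i},\,Y_{t_{i+1}}\big),
\]
and by induction $|A_T|+Y_T\ge\max(|x|,\max_iY_{t_i})$. Take expectations, use
$EY_T=0$, and let the mesh tend to zero.

\subsection{Upper Estimate (\ref{upper})}

Fix $q\in K$. In the coordinates $(x+q\cdot s,\log s_1,\dots,\log s_d)$, the
operator $\G_q$ has constant coefficients. Mollifying $L$ in $\tau$ and these
coordinates gives smooth nonnegative supersolutions, away from $\tau=0$. It\^o's
formula and Fatou's lemma then give
\[
L(\tau,x,s)\ge E\,L\big(\tau-h,\ x-q\cdot(S_h-s),\ S_h\big)
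\]
for $h<\tau$, and Fatou's lemma extends this to $h=\tau$. By iteration,
$E|A_T|\le L(T,x,s)$ for every strategy that is constant between the points of a
grid. Every strategy is a limit in $L^2(dt\times dP)$ of such strategies with
values in $K$, and the accounts then converge in $L^2$. So $V\le L$.

\subsection{Hitting Probability (\ref{ham})}\label{meth_hit}

Let $k$ be smooth. The generator of $(x-Y,S)$ is $\G=\G_{k(s)}$. A function of
$(x,s)$ that is invariant under scaling depends only on
\[
\xi=\log(N/B)\ge0,\qquad m_j=\log(s_j/s_d)\ \ (j<d),\qquad\text{where }N=x+B .
\]
We have $dN/N=\sum_i(1-k_i)(s_i/N)\,v_i\cdot dW$ and
$dB/B=\sum_i(s_i/B)\,v_i\cdot dW$. So $(\xi,m)$ is a diffusion whose coefficients
are bounded with all their derivatives. The volatility vector of $m_j$ is
$v_j-v_d$. That of $\xi$ is a combination of the $v_i$ whose coefficients sum to
$-(x+k\cdot s)/N\le-1/2$. The determinant of these $d$ vectors is thus bounded away
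from zero, and $\G$ is uniformly elliptic in $(\xi,m)$.

By It\^o's formula, the solution given by Schauder theory is $u$. Thus
\begin{equation}\label{pde}
\partial_\tau u=\G u,\qquad u|_{x=0}=\chi(\tau),\qquad u=0\text{ for }\tau\le\delta/2 .
\end{equation}
Here $N\partial_x=\partial_\xi$, and each $s_j\partial_j$ is a vector field in
$(\xi,m)$ whose coefficients are bounded with all their derivatives. Applying
these fields to $u$ any number of times gives a bounded function on bounded time
intervals.

For every $p$ and $\tau\le T$, we have $u\le P(\bar Y_T\ge x)\le C_p(B/x)^p$. By
the local estimate, all derivatives of $u$ also decay faster than any power of
$x$. We may therefore differentiate $U$ under the integral. The coefficients of
$\G$ do not depend on $x$, and $\G x=0$, so $\partial_\tau U=\G U$ for $x\ge0$.
Also $U_x=1-u$, $U_{xx}=f$ and $s_j\partial_jU_x=-a_j$. Hence
$\G_qU-\G_0U=H(q)$, which gives \eqref{ham}.

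For $\tau>\delta$ we have $U_x=0$ at $x=0$, so the even function $U$ is $C^{1,2}$.
Finally, $P(\bar Y_{\tau-\delta}\ge x)\le u\le P(\bar Y_\tau\ge x)$. Integrating in
$x$ places $U$ between $L(\tau-\delta,x,s)$ and $L(\tau,x,s)$.

\subsection{Two-Stock Comparison (\ref{mono}, \ref{order})}\label{meth_two}

Let $d=2$ and let $k$ be smooth. For $\vartheta\in\{0,\frac12\}$, set
\[
I=s_1^{\vartheta}s_2^{1-\vartheta},\qquad z=x/I,\qquad m=\log(s_1/s_2).
\]
In the coordinates $(z,m)$ we have $u_m=(1-\vartheta)a_1-\vartheta a_2$. Write
$dz=\beta\,dt-g\cdot dW$ and $\Lambda=|g|^2$. Let $J$ be $\R$ or $(0,\infty)$. In
the second case, assume that $u_m=0$ at $m=0$. We claim that
\begin{equation}\label{compare}
\Lambda_m\ge0\ \text{ and }\ \beta\Lambda_m\ge\beta_m\Lambda\ \text{ for }m\in J
\qquad\Longrightarrow\qquad u_m\ge0\ \text{ for }m\in J .
\end{equation}

\textbf{Step 1}, proof of \eqref{compare}. Equation \eqref{pde} reads
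\[
u_\tau=\tfrac12\Lambda u_{zz}+\beta u_z+\Gamma u_{zm}+\nu_2u_{mm}+\nu_1u_m,
\]
where $\Gamma=-g\cdot(v_1-v_2)$ and $\nu_1,\nu_2$ are constants. Differentiate in
$m$, and use the equation again to eliminate $u_{zz}$. With $w=u_m$ and
$\kappa=\Lambda_m/\Lambda$,
\[
w_\tau=\G w+(\Gamma_m-\kappa\Gamma)w_z-\kappa\nu_2w_m-\kappa\nu_1w
+\Big[\kappa u_\tau+(\beta_m-\kappa\beta)u_z\Big].
\]
The bracket is nonnegative, since $u_\tau\ge0$ and $u_z\le0$.

The other coefficients are bounded in the coordinates of Section~\ref{meth_hit}.
Indeed,
\[
g=(k_1s_1/I+\vartheta z)\,v_1+\big(k_2s_2/I+(1-\vartheta)z\big)\,v_2,
\]
and the two coefficients sum to at least $N/(2I)$. So $|g|\ge cN/I$, while
$|g|+|g_m|\le CN/I$. Hence $\kappa$ is bounded, and
$(\Gamma_m-\kappa\Gamma)\partial_z$ is a bounded multiple of
$\partial_\xi=(N/I)\partial_z$. The derivative in $m$ at fixed $z$ is the bounded
field $(1-\vartheta)s_1\partial_1-\vartheta s_2\partial_2$. The function $w$ is
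bounded and vanishes at $\tau=0$ and at $z=0$. The maximum principle gives
$w\ge0$.

\textbf{Step 2}, the basket fund with $\rho\ge0$. Take $\vartheta=0$ and $J=\R$.
With $g_1=e^m$ and $g_2=1+z$, It\^o's formula gives $g=g_1v_1+g_2v_2$ and
$\beta=v_2\cdot g$. Then $\Lambda_m=2g_1\,v_1\cdot g\ge0$, and
\begin{align*}
\beta\Lambda_m-\beta_m\Lambda
&=g_1\big[2(v_1\cdot g)(v_2\cdot g)-\Sigma_{12}|g|^2\big]\\
&=g_1\big[\Sigma_{12}(\Sigma_{11}g_1^2+\Sigma_{22}g_2^2)
+2\Sigma_{11}\Sigma_{22}g_1g_2\big]\ \ge\ 0 .
\end{align*}
So $a_1\ge0$. Exchanging the stocks gives $a_2\ge0$. This proves \eqref{mono} for
two stocks.

\textbf{Step 3}, the smoothed leader fund with $\sigma_1=\sigma_2$. Let
$\lambda(m)$ be smooth and nondecreasing, with $\lambda(m)+\lambda(-m)=1$ and
$\lambda=1$ on $[\delta,\infty)$. The fund $k=(\lambda,1-\lambda)$ is smooth,
because it puts at least half of its weight on the leader. Take
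$\vartheta=\frac12$ and $J=(0,\infty)$. By symmetry $u$ is even in $m$, so $u_m=0$
at $m=0$.

The vectors $v_\pm=(v_1\pm v_2)/2$ are orthogonal. Let $\alpha=|v_+|^2$,
$\gamma=|v_-|^2$, and
\[
P=\lambda e^{m/2}+(1-\lambda)e^{-m/2},\qquad R=\lambda e^{m/2}-(1-\lambda)e^{-m/2}.
\]
Then $dY=I(Pv_++Rv_-)\cdot dW$ and
$d\log I=v_+\cdot dW-\frac12(\alpha+\gamma)\,dt$. By It\^o's formula,
\[
\Lambda=\alpha(P+z)^2+\gamma R^2,\qquad \beta=\alpha(P+z)+\tfrac12\gamma z .
\]
We have $P'=R/2+2\lambda'\sinh(m/2)$ and $R'=P/2+2\lambda'\cosh(m/2)$. For $m\ge0$
it follows that $0\le R\le P$ and $0\le P'\le R'$. Hence $\Lambda_m\ge0$. Using
$\beta\ge\alpha(P+z)$,
\[
\beta\Lambda_m-\beta_m\Lambda\ \ge\
\alpha^2(P+z)^2P'+\alpha\gamma R\big[2(P+z)R'-P'R\big]\ \ge\ 0 .
\]
So \eqref{order} holds for this fund.

\subsection{Many-Stock Comparison (\ref{cone}, \ref{mono})}\label{meth_many}

Let $k=\one=(1,\dots,1)$, and assume \eqref{cone}.

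\textbf{Step 1}, interior equations. With $D_j=s_j(\partial_j-\partial_x)$,
\[
\G=\frac12\sum_{i,j}\Sigma_{ij}D_iD_j-\frac12\sum_j\Sigma_{jj}D_j .
\]
The $D_j$ commute with each other and with $\partial_x$, and $D_jN=0$. Set
\[
b=u_{xx},\qquad h_i=\sum_j\tilde\Sigma_{ij}D_jf .
\]
Then $N^2b$ and $Nh_i$ are bounded, scale-invariant solutions of
$\partial_\tau w=\G w$, and they vanish at $\tau=0$. Next,
\[
a_j=D_ju-s_jf,\qquad D_jf=s_jb-\partial_xa_j,\qquad
\G(s_jf)=s_j\G f+s_j\sum_i\Sigma_{ji}D_if .
\]
Since $D_ju$ and $f$ also solve $\partial_\tau w=\G w$, we obtain
\begin{equation}\label{aj}
\big(\partial_\tau-\G+\mu_js_j\partial_x\big)a_j=s_jh_j+\mu_js_j^2b .
\end{equation}
Moreover $a_j=0$ at $\tau=0$ and at $x=0$.

\textbf{Step 2}, boundary values. At $x=0$, the function $u=\chi(\tau)$ does not
depend on $s$. There, \eqref{pde} reads
$\chi'=\frac12(s^\top\Sigma s)\,b-\sum_j(\Sigma s)_j\,\partial_xa_j$. Hence
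\begin{align*}
(s^\top\Sigma s)\,b&=2\chi'+\sum_j2(\Sigma s)_j\,\partial_xa_j,\\
(s^\top\Sigma s)\,h_i&=2(\tilde\Sigma s)_i\,\chi'
+\sum_j\big[2(\tilde\Sigma s)_i(\Sigma s)_j-\tilde\Sigma_{ij}\,s^\top\Sigma s\big]\partial_xa_j .
\end{align*}
At $x=0$ we also have $s^\top\Sigma s\ge cN^2$. By \eqref{cone}, the boundary value
of each of $N^2b$ and $Nh_i$ is therefore a nonnegative term plus a combination of
the $\partial_\xi a_j$ with bounded nonnegative coefficients.

\textbf{Step 3}, closing the loop. Suppose that all of $a_j$, $b$ and $h_i$ are
nonnegative at time $\tau_0$, as they are at time $0$. Let $\eta<\infty$ be the
supremum of the negative parts of $N^2b$ and $Nh_1,\dots,Nh_d$ over the times
$[\tau_0,\tau_0+\Delta]$. The constants below depend only on $\Sigma$ and $\mu$.

The right side of \eqref{aj} is at least $-C_1\eta$. By the maximum principle,
$a_j\ge-C_1\eta\Delta$. On the strip $0\le\xi\le\sqrt\Delta$, consider
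\[
\varphi=C_2\,\xi\,(2\sqrt\Delta-\xi),\qquad C_2\ge1 .
\]
By uniform ellipticity, we can fix $C_2$ so that the operator in \eqref{aj} maps
$\varphi$ to a function at least $1$, for all small $\Delta$. Also
$\varphi\ge\Delta$ at $\xi=\sqrt\Delta$. The maximum principle, which holds on the
strip as well, gives $a_j\ge-C_1\eta\varphi$. Thus
\[
\partial_\xi a_j\ge-C\eta\sqrt\Delta\qquad\text{at }\xi=0 .
\]
By Step 2 and the maximum principle for $N^2b$ and $Nh_i$, we get
$\eta\le C\eta\sqrt\Delta$. For a small $\Delta$ that does not depend on $\tau_0$,
this forces $\eta=0$, and then $a_j\ge0$ up to time $\tau_0+\Delta$. Iteration
proves \eqref{mono}.

\textbf{Step 4}, the three markets listed after \eqref{cone}. In the first, take
$\tilde\Sigma=0$. For the others, let $\omega=\sum_j\sigma_js_j$, so that
$s^\top\Sigma s\le\omega^2$. In the second, take
$\tilde\Sigma_{ii}=\rho_0\sigma_i^2$. Then
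$(\Sigma s)_i\ge(\tilde\Sigma s)_i\ge\rho_0\sigma_i\omega$ and
$\tilde\Sigma_{ij}\le2\rho_0^2\sigma_i\sigma_j$. In the third, take
$\tilde\Sigma_{ij}=\ell_i\ell_j\sigma_i\sigma_j$ for all $i,j$. Then
$(\Sigma s)_i\ge(\tilde\Sigma s)_i\ge\ell_i\sigma_i\omega/\sqrt2$. In each case
\eqref{cone} follows.

\subsection{Price with Separate Limits (\ref{separate_price})}

The entries of $\Sigma$, the function $f$ and the functions $a_j$ are nonnegative.
So $H$ is a polynomial in $q$ with nonnegative coefficients, and $H(q)\le H(\one)$
on $[-1,1]^d$. By \eqref{ham}, $\partial_\tau U\ge\G_qU$ for $\tau>\delta$ and
$q\in K$. As $\delta\to0$, $U$ converges locally uniformly to the continuous
function $L=E\max(|x|,\bar Y_\tau)$. The inequality passes to $L$ in the sense of
distributions. Now \eqref{upper} and \eqref{lower} give $V=L$, which proves
Theorem~\ref{thm_separate}.

\subsection{Price with a Shared Limit (\ref{shared_price})}

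Let $L$ be the lookback value of the leader fund. Let $U$ be built from the fund of
Section~\ref{meth_two}, Step 3, with the same $\delta$ in $\lambda$ and $\chi$. For
$t>0$ we have $P(S^1_t=S^2_t)=0$. So if $\delta\to0$ and the initial prices
converge, the positions converge almost everywhere to those of the leader fund. By
Doob's inequality the gains converge uniformly in time, in $L^2$. Hence $U\to L$
locally uniformly on $\tau>0$. The same argument shows that $L$ is continuous.

Let $\sigma=\sigma_1=\sigma_2$, and suppose that $m\ge\delta$, so that $k=(1,0)$. By
\eqref{free} and \eqref{order},
\[
(\Sigma a)_1\pm(\Sigma a)_2=\sigma^2(1\pm\rho)(a_1\pm a_2)\ge0 .
\]
Thus $(\Sigma a)_1\ge|(\Sigma a)_2|$. At the vertices of $K$, the function $H$ takes
the values $\frac12\sigma^2s_i^2f\pm s_i(\Sigma a)_i$, and the largest is $H(k)$. As
$H$ is convex, $k$ maximizes it over $K$. The case $m\le-\delta$ is symmetric.

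It remains to treat the layer $|m|<\delta$. On a compact set, uniformly in
$\delta$,
\[
|H(k)-H(q)|\le C\big(f+|a_1|+|a_2|\big)\le C\big(f+|a_1-a_2|\big),
\]
by \eqref{free}. Since $\int_0^\infty f\,dx\le1$, the integral of $f$ over the part
of the layer in the compact set is $O(\delta)$. For fixed $\tau$ and
$I=\sqrt{s_1s_2}$, \eqref{order} and symmetry give
\[
\int_{-\delta}^{\delta}\!\int_0^\infty|a_1-a_2|\,dx\,dm
=4\big[U(\tau,0,Ie^{\delta/2},Ie^{-\delta/2})-U(\tau,0,I,I)\big].
\]
This tends to zero locally uniformly in $(\tau,I)$. So the negative part of
$\partial_\tau U-\G_qU$ tends to zero in $L^1_{\rm loc}$, and
$\partial_\tau L\ge\G_qL$ in the sense of distributions. Now \eqref{upper} and
\eqref{lower} give $V=L$, which proves Theorem~\ref{thm_shared}.

\subsection{Necessity for Two Stocks (\ref{iff})}

Sufficiency in Theorem~\ref{thm_iff} is given by Theorems \ref{thm_separate} and
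\ref{thm_shared}. We prove necessity.

\textbf{Step 1}, regularity of $V$. For a fixed strategy, $A_T$ is linear in
$(x,s)$. So $V$ is convex and positively homogeneous in $(x,s)$. It is
$1$-Lipschitz in $x$, and $C\sqrt T$-Lipschitz in $s$ for bounded $T$. By Brownian
scaling,
\[
V(T,x,s)=\sup_qE\Big|x+\sum_is_i\int_0^1q^i_t\,\sqrt T\,
e^{\sqrt Tv_i\cdot W_t-T\sigma_i^2t/2}\;v_i\cdot dW_t\Big| ,
\]
so $V$ is locally Lipschitz in $T>0$. Hold $-q\in K$ until time $h$, and then
follow a nearly optimal strategy. By the Lipschitz bounds, this strategy can be
chosen from a countable family. We obtain
\begin{equation}\label{dpp}
V(\tau+h,x,s)\ge E\,V\big(\tau,\ x-q\cdot(S_h-s),\ S_h\big).
\end{equation}
Suppose that $V(\tau,x,\cdot)$ had two subgradients $p\ne p'$ at $s$, with
$\tau>0$. Taking $q=0$ would give
\[
V(\tau+h,x,s)-V(\tau,x,s)\ge\tfrac12E\big|(p-p')\cdot(S_h-s)\big|\ge c\sqrt h
\]
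for small $h$, against the Lipschitz bound in time. So $V$ is differentiable in
$s$. When differentiable convex functions converge pointwise to a differentiable
convex function, their gradients converge locally uniformly
\citep[Theorem 25.7]{rockafellar70}. Hence $\nabla_sV$ is jointly continuous for
$\tau>0$.

\textbf{Step 2}, tail estimates. Suppose that a fund $k$ solves the option at
$(T,s)$. For $z\ge0$, set
\[
G(z)=P(\bar Y_T>z),\qquad \theta_j(z)=s_j\partial_jV(T,z,s),\qquad
M_j=\max_{t\le T}\Big|\int_0^tk^j\,dS^j\Big| .
\]
Replace $s_j$ by $(1+\epsilon)s_j$ and keep the process $k$. By \eqref{lower}, the
new value is at least
\[
E\max\big(z,\bar Y_T-|\epsilon|M_j\big)\ge V(T,z,s)-|\epsilon|\,E[M_j;\bar Y_T>z].
\]
This holds for both signs of $\epsilon$. Also
$V(T,z,\lambda s)=E\max(z,\lambda\bar Y_T)$ for $\lambda>0$, by homogeneity.
Therefore
\begin{equation}\label{theta}
|\theta_j(z)|\le E[M_j;\bar Y_T>z],\qquad
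\theta_1(z)+\theta_2(z)=E[\bar Y_T;\bar Y_T>z]\ge zG(z).
\end{equation}
In particular $\theta_j(z)\to0$ as $z\to\infty$. Applying \eqref{lower} to the
fund $(1,0)$,
\[
\int_z^\infty G(x)\,dx=V(T,z,s)-z\ge\int_z^\infty P(S^1_T>s_1+x)\,dx .
\]
So $G>0$, and along some sequence $z\to\infty$,
\[
G(z)\ge P(S^1_T>s_1+z)=\exp\Big(-(1+o(1))\frac{\log^2z}{2\sigma_1^2T}\Big).
\]
The Burkholder--Davis--Gundy inequality gives
$\|M_2\|_p\le Cp\,e^{p\sigma_2^2T/2}$ for $p\ge2$. Apply H\"older's inequality in
\eqref{theta} with $p=\log z/(\sigma_1\sigma_2T)$. Along the same sequence,
\begin{equation}\label{small}
|\theta_2(z)|\le\|M_2\|_p\,G(z)^{1-1/p}\le G(z)\,z^{\sigma_2/\sigma_1+o(1)} .
\end{equation}

\textbf{Step 3}, one position for all account values. We claim that a single point
$k^*\in K$ maximizes over $K$, for every $z\ge0$, the function
\begin{equation}\label{Hz}
H_z(q)=\tfrac12G(z)\,q^\top\Omega q+\sum_iq_is_i\big(\Sigma\theta(z)\big)_i .
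\end{equation}
Let $x>0$ and $h<T$. Condition on the path up to time $h$ and apply \eqref{lower}
to the rest of the fund. This gives
\[
V(T,x,s)=E\max(x,\bar Y_T)\le E\,V(T-h,x-Y_h,S_h)+E(\bar Y_h-x)_+ ,
\]
and the last term is at most $E\bar Y_h^3/x^2\le Ch^{3/2}/x^2$. Let $\phi\ge0$ be
smooth with compact support in $(0,\infty)$, and set
$F(\tau,y,s)=\int\phi(x)V(\tau,x-y,s)\,dx$. With \eqref{dpp}, for every $q\in K$,
\begin{equation}\label{spike}
E\,F\big(T-h,q\cdot(S_h-s),S_h\big)\le E\,F(T-h,Y_h,S_h)+O(h^{3/2}).
\end{equation}
The first three derivatives of $F$ in $y$ are bounded and continuous. By Step 1, so
is $\nabla_sF_y$ for $\tau$ near $T$. Expand $F$ to second order in $y$, expand
$F_y$ to first order in $s$, and use $EY_h=0$. For any fund,
\[
E\,F(T-h,Y_h,S_h)-E\,F(T-h,0,S_h)=E\int_0^hH_\phi(k_t)\,dt+o(h),
\]
where
\[
H_\phi(q)=\tfrac12\,q^\top\Omega q\int\phi''(x)V(T,x,s)\,dx
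+q^\top\Omega\int\phi'(x)\nabla_sV(T,x,s)\,dx .
\]
Use this expansion on both sides of \eqref{spike}. Let $\pi$ be a weak limit point,
as $h\to0$, of the law of $k_t$ with $t$ uniform on $[0,h]$. It does not depend on
$\phi$, and $\max_KH_\phi\le\int H_\phi\,d\pi$. So any point $k^*$ in the support of
$\pi$ maximizes every $H_\phi$.

Finally, $\int\phi''V\,dx=E\phi(\bar Y_T)$. Let $\phi$ rise from $0$ to $1$ just to
the right of $z$ and return to $0$ far away. Since $\nabla_sV$ is continuous and
vanishes as $x\to\infty$, $H_\phi$ converges to $H_z$. This proves the claim.

\textbf{Step 4}, the empty account. Fix $s$ and let $T\le1$. By Step 1,
$|\theta_j(0)|\le C\sqrt T$. Also
\[
c\sqrt T\le E|S^2_T-s_2|\le V(T,0,s)=E\bar Y_T\le\|\bar Y_T\|_2\,G(0)^{1/2}
\le C\sqrt{T\,G(0)},
\]
so $G(0)\ge c$. From \eqref{Hz} at $z=0$,
\begin{equation}\label{variance}
{k^*}^\top\Omega k^*\ge\max_{q\in K}q^\top\Omega q-C\sqrt T,
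\end{equation}
with $C$ independent of $T$.

\textbf{Step 5}, the contradiction. Assume the lookback property, and assume that
\eqref{iff} fails. Label the stocks so that $\sigma_1\ge\sigma_2$. If
$\sigma_1>\sigma_2$, then \eqref{theta} and \eqref{small} show that $\theta_1>0$,
$\theta_2/\theta_1\to0$ and $G/\theta_1\to0$ along a sequence $z\to\infty$. Dividing
\eqref{Hz} by $\theta_1(z)$, we find that
\begin{equation}\label{large}
k^*\text{ maximizes }q_1\sigma_1s_1+q_2\,\rho\,\sigma_2s_2\text{ over }K .
\end{equation}
There are three cases.

\emph{Shared limit, $\sigma_1>\sigma_2$.} Choose $s$ with
$|\rho|\sigma_2s_2<\sigma_1s_1<\sigma_2s_2$. By \eqref{large}, $k^*=(1,0)$ for every
$T$. But $(0,1)$ has a strictly larger variance, which contradicts
\eqref{variance} for small $T$.

\emph{Separate limits, $\rho<0$, $\sigma_1>\sigma_2$.} By \eqref{large},
$k^*=(1,-1)$ for every $(T,s)$. The inequality $H_0(k^*)\ge H_0(-k^*)$ gives
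$s_1(\Sigma\theta(0))_1\ge s_2(\Sigma\theta(0))_2$. Fix $T$ and $s_2$, and let
$s_1\to0$. Then $\theta_1(0)\to0$, while $\theta_2(0)=V(T,0,s)-\theta_1(0)$ stays
bounded and is at least $E|S^2_T-s_2|-o(1)$. The left side tends to zero and the
right side has a positive lower limit, a contradiction.

\emph{Separate limits, $\rho<0$, $\sigma_1=\sigma_2$.} Choose $s_1=s_2$. By symmetry
and \eqref{theta}, $\theta_1=\theta_2\ge zG/2$. Divide \eqref{Hz} by $\theta_1(z)$
and let $z\to\infty$. Then $k^*$ maximizes $(1+\rho)(q_1+q_2)$, so $k^*=(1,1)$ for
every $T$. But $(1,-1)$ has a strictly larger variance, which contradicts
\eqref{variance} for small $T$.

This proves Theorem~\ref{thm_iff}.

\end{document}
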